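# The Sharp Asymptotic Minimax Risk of Stochastic Exponentially Concave Optimization on a Ball, for $1\ll d\ll T$

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine the minimax expected excess risk for $\alpha$-exponentially concave, $G$-Lipschitz losses on a Euclidean ball of radius $R$ in $\mathbb R^d$. For fixed $\alpha\ge0$, $G$ and $R$, and for $T$ samples with $d\to\infty$ and $T/d\to\infty$, the risk is asymptotic to the positive root $\varepsilon$ of
$$\frac{2\alpha\varepsilon}{d}+4\Big(\alpha+\frac1{GR}\Big)^2\varepsilon^2=\frac1T .$$
No smoothness or linear structure is assumed. The formula gives $d/(2\alpha T)$ when $\alpha>0$ and $T\gg d^2$, gives $GR/(2\sqrt T)$ for general convex Lipschitz losses, and describes the whole transition between fast and slow rates. We also show that it fails when $d\gg T\gg1$.

## 1 Statement of the Theorems

Let $\mathcal W=\{w\in\mathbb R^d:\|w\|\le R\}$. Let $\mathcal F$ be the set of convex, $G$-Lipschitz functions $f:\mathcal W\to\mathbb R$ for which $e^{-\alpha f}$ is concave. For $\alpha=0$ this is the set of all convex $G$-Lipschitz functions. Additive constants play no role, so we identify $f$ with $f-f(0)$.

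For a Borel distribution $P$ on $\mathcal F$, let $\mathcal L(w)=\mathrm Ef(w)$, let $w_*$ minimize $\mathcal L$, and write $\Delta(w)=\mathcal L(w)-\mathcal L(w_*)$. A learner observes $T$ independent functions drawn from $P$ and returns $\widehat w\in\mathcal W$. The minimax risk is
$$\mathfrak M(d,T)=\inf_{\widehat w}\ \sup_P\ \mathrm E\,\Delta(\widehat w).$$
Define
$$B=\frac{GR}{1+\alpha GR},\qquad \varepsilon=\varepsilon(d,T)=\left(\frac{\alpha T}{d}+\sqrt{\frac{\alpha^2T^2}{d^2}+\frac{4T}{B^2}}\right)^{-1}.$$
Equivalently, $\varepsilon$ is the positive root of
$$\frac{2\alpha T\varepsilon}{d}+\frac{4T\varepsilon^2}{B^2}=1. \tag{1}$$

**Theorem 1.** *Fix $\alpha\ge0$ and $G,R>0$. If $d\to\infty$ and $T/d\to\infty$, then*
$$\mathfrak M(d,T)=(1+o(1))\,\varepsilon(d,T).$$

Inverting (1) gives the number $T_*$ of samples needed for a prescribed expected accuracy $\epsilon$. If $d\to\infty$ and $d\epsilon^2\to0$, then
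$$\frac1{T_*}=(1+o(1))\left(\frac{2\alpha\epsilon}{d}+\frac{4\epsilon^2}{B^2}\right).$$
So the reciprocals of the fast and the slow sample complexities add. Exponential concavity helps even in the slow regime, where it replaces $GR$ by $B$. For $\alpha=0$ we obtain $T_*\sim G^2R^2/(4\epsilon^2)$, one quarter of the standard guarantee for stochastic gradient descent.

At the two ends of the transition, the upper bound has a finite-sample form.

**Theorem 2.** *There is a constant $C$, depending only on $\alpha,G,R$, such that:*

*(i) if $\alpha>0$, then $\mathfrak M(d,T)\le \dfrac{d}{2\alpha T}+\dfrac{Cd^{5/6}}{T}$ for all $d$ and $T$;*

*(ii) if $\alpha=0$, then $\mathfrak M(d,T)\le\big(1+C(d/T)^{1/5}\big)\dfrac{GR}{2\sqrt T}$ for all $d\le T$.*

The condition $T/d\to\infty$ cannot be removed from Theorem 1.

**Theorem 3.** *Fix $\alpha\ge0$ and $G,R>0$. If $T\to\infty$ and $d/T\to\infty$, then*
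$$\liminf\ \mathfrak M(d,T)/\varepsilon(d,T)\ge2/\sqrt e>1.$$

We do not determine the constant when $d$ is fixed or when $d\gtrsim T$. All bounds are in expectation, and we make no claim about running time.

**Earlier work.** Mahdavi et al. (2015) prove an $O(d\log T/T)$ excess risk bound for the online Newton step of Hazan et al. (2007). Their errata argues for a lower bound of order $d/T$, using the distance-based Fano inequality (Duchi and Wainwright, 2013) and square loss with Gaussian responses. Upper bounds of order $d/T$, under various assumptions, are due to Koren and Levy (2015), Mehta (2017), and Puchkin and Zhivotovskiy (2023). Wang et al. (2025) reduce the cost of the online Newton step. The order $GR/\sqrt T$ for convex losses is classical (Nemirovski and Yudin, 1983), and Shamir (2015) locates the transition between the two rates for square loss up to constants.

Exact constants are known for particular models (Pinsker, 1980; Braess and Sauer, 2004) and locally around a fixed smooth problem (Duchi and Ruan, 2021). To our knowledge, the leading constant was not known for the full nonsmooth class in either regime, nor was the shape of the transition.

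**Conventions.** By rescaling we take $R=1$, so that $B=G/(1+\alpha G)$ and $B/(1-\alpha B)=G$. The letter $C$ denotes constants depending only on $\alpha$ and $G$, unless stated otherwise. We write $\|u\|_M^2=u^\top Mu$ and
$$\ell(x)=-\frac{\log(1+\alpha x)}{\alpha},\qquad \chi(x)=\frac{e^{\alpha x}-1-\alpha x}{\alpha},$$
with $\ell(x)=-x$ and $\chi=0$ when $\alpha=0$.

## 2 Proof of the Lower Bound

This section shows that $\liminf\mathfrak M/\varepsilon\ge1$ in Theorem 1. As in the errata of Mahdavi et al. (2015), the unknown vector is hidden in an exponentially large finite set. To find the exact cost of not knowing it, we take a random code whose rate is just above channel capacity and compute the posterior mean. A convex penalty then prevents the learner from moving beyond that mean.

The computation uses the soft covering argument (Wyner, 1975; Han and Verdú, 1993). The behavior it describes is familiar from the estimation of random codes (Merhav et al., 2010).

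**Lemma 1.** *Let $s\in[1,s_0]$ with $s_0$ fixed, and put $\rho=s/\sqrt{1+s^2}$ and $N=\lceil(1+s^2)^{d/2}e^{2d^{3/4}}\rceil$. Let $\mathcal V=(v_1,\dots,v_N)$ consist of uniform unit vectors, let $J$ be uniform on $\{1,\dots,N\}$, and let $\gamma\sim\mathcal N(0,I/d)$, all independent. Put $Y=sv_J+\gamma$ and $\widehat Y=Y/\|Y\|$. Then, as $d\to\infty$, uniformly in $s$,*
$$\mathrm E\big\|\mathrm E[v_J\mid Y,\mathcal V]-\rho\widehat Y\big\|\to0,\qquad \mathrm E\Big(\max_j\langle v_j,\widehat Y\rangle-\rho\Big)_+\to0 .$$

*Proof.* We have $\|\gamma\|^2=1+O_P(d^{-1/2})$ and $\langle\gamma,v_J\rangle=O_P(d^{-1/2})$. Hence $\langle v_J,\widehat Y\rangle-\rho\to0$ in probability. Every other codeword is independent of $Y$, and its inner product with $\widehat Y$ exceeds $\rho'\in(0,1)$ with probability at most $\sqrt d\,(1-\rho'^2)^{(d-3)/2}$. Since $N=(1-\rho^2)^{-d/2}e^{o(d)}$, a union bound gives the second claim.

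Let $\mu=\mathrm E[v_J\mid Y]$. By rotation invariance $\mu$ is parallel to $Y$, so
$$\mathrm E\|\mu-\rho\widehat Y\|\le\mathrm E|\langle v_J,\widehat Y\rangle-\rho|\to0 .$$
Let $\varphi_v$ be the density of $\mathcal N(sv,I/d)$, let $\bar\varphi$ be the marginal density of $Y$, and put $L_j=\varphi_{v_j}(Y)/\bar\varphi(Y)$. Let $\mathrm E_0$ refer to the law under which $Y$ and $\mathcal V$ have their true marginals but are independent. The true law has density $N^{-1}\sum_jL_j$ with respect to it, and the posterior of $J$ is proportional to $L_j$. Therefore
$$\mathrm E\big\|\mathrm E[v_J\mid Y,\mathcal V]-\mu\big\|=\mathrm E_0\Big\|\frac1N\sum_jL_j(v_j-\mu)\Big\| .$$
Under $\mathrm E_0$ and given $Y$, the summands are independent and centered. Split each according to whether $L_j\le\theta:=Ne^{-d^{3/4}}$, and center both parts. Using second moments for one part and first moments for the other, the right side is at most
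$$2\sqrt{\theta/N}+4\,\mathrm E_0[L_1\mathbf 1\{L_1>\theta\}]=2\sqrt{\theta/N}+4\Pr(L_J>\theta).$$

Let $\varphi$ be the density of $\mathcal N(0,(1+s^2)I/d)$. Then
$$\log\frac{\varphi_{v_J}(Y)}{\varphi(Y)}=\frac d2\log(1+s^2)-\frac d2\|\gamma\|^2+\frac{d\|Y\|^2}{2(1+s^2)}=\frac d2\log(1+s^2)+O_P(\sqrt d).$$
Markov's inequality gives $\Pr(\varphi(Y)/\bar\varphi(Y)>e^{\sqrt d})\le e^{-\sqrt d}$. Thus $\Pr(L_J>\theta)\to0$. $\square$

**The parameters.** Fix $\delta\in(0,1)$ and define
$$a=\frac{\alpha T}{d},\qquad y=\min\Big\{\frac{(1-\delta)B}{\sqrt T},\frac1{\delta a}\Big\},\qquad s=\frac{ay}2+\sqrt{1+\frac{a^2y^2}4},\qquad b=y\sqrt T,$$
where $1/0=\infty$. Then $1\le s\le1+1/\delta$, $ay=s-1/s$ and $b\le(1-\delta)B$. For either value of the minimum,
$$\frac y{2s}=\frac1{a+\sqrt{a^2+4/y^2}}\ge(1-\delta)\varepsilon. \tag{2}$$

**The losses.** Draw $\mathcal V$ and $J$ as in Lemma 1. Given these, a sample is the function
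$$f_z(w)=\ell\big(b\langle \tilde z,w\rangle-\psi(w)\big),\qquad z\sim\mathcal N\Big(\frac{sv_J}{\sqrt T},\frac Id\Big),$$
where $\tilde z=z/\|z\|$ and $\psi(w)=ys\operatorname{dist}(w,\operatorname{conv}\mathcal V)$.

The argument of $\ell$ is concave in $w$. Since $ys\to0$, for large $T$ it is $B$-Lipschitz and at least $-B$ on $\mathcal W$. Hence $f_z$ is convex, $e^{-\alpha f_z}$ is concave, and the Lipschitz constant of $f_z$ is at most $B/(1-\alpha B)=G$. So $f_z\in\mathcal F$.

**The risk.** Put $m=sv_J/\sqrt T$ and $\kappa=d\|m\|^2$, which tends to zero. The likelihood ratio of $z$ with respect to $\mathcal N(0,I/d)$ is $\exp(d\langle m,z\rangle-\kappa/2)$. Its $L^2$ distance from $1$ is $O(\sqrt\kappa)$, and its $L^2$ distance from $1+d\langle m,z\rangle$ is $O(\kappa)$.

Under the centered law, $\tilde z$ is uniform on the sphere and independent of $\|z\|$, and $\mathrm E\|z\|\to1$. The Cauchy–Schwarz inequality therefore gives, uniformly over $w\in\mathcal W$ and given $(\mathcal V,J)$,
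$$\mathrm E\langle\tilde z,w\rangle=\langle m,w\rangle+o(\|m\|),\qquad \mathrm E\langle\tilde z,w\rangle^2=\frac{\|w\|^2+o(1)}d,\qquad \mathrm E|\langle\tilde z,w\rangle|^3=O(d^{-3/2}).$$
On the relevant interval, $\ell(x)=-x+\alpha x^2/2+O(\alpha^2|x|^3)$. Also $\alpha b^2/d=ay^2=O(y)$ and $\psi=O(y)$. Thus, uniformly in $w$, $\mathcal V$ and $J$,
$$\mathcal L(w)=-ys\langle v_J,w\rangle+\frac{ay^2}2\|w\|^2+\psi(w)+o(y). \tag{3}$$

**The bound.** Reveal $\mathcal V$ and $z_1,\dots,z_T$ to the learner. Given $\mathcal V$, the statistic $Y=T^{-1/2}\sum_iz_i$ is sufficient for $J$, and it has the law in Lemma 1. Put $t=\langle\widehat Y,\widehat w\rangle$. Then
$$\|\widehat w\|^2\ge t^2,\qquad \operatorname{dist}(\widehat w,\operatorname{conv}\mathcal V)\ge\Big(t-\max_j\langle v_j,\widehat Y\rangle\Big)_+ .$$
By (3) and Lemma 1,
$$\mathrm E\,\mathcal L(\widehat w)\ge y\,\mathrm E\Big[-s\rho t+\frac{ay}2t^2+s(t-\rho)_+\Big]-o(y).$$
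Because $ay\le s$, the convex function in brackets is minimized at $t=\rho$, where it equals $-(s-ay/2)\rho^2$. On the other hand, (3) gives $\mathcal L(w_*)\le\mathcal L(v_J)=-y(s-ay/2)+o(y)$. Hence
$$\mathfrak M(d,T)\ge y\,\frac{s-ay/2}{1+s^2}-o(y)=\frac y{2s}-o(y).$$
Since $s$ is bounded and $\delta$ is arbitrary, (2) completes the proof. $\square$

## 3 Proof of Theorem 2

We split each loss into an affine function and a nonnegative remainder, as Carmon et al. (2024) do in their analysis of empirical risk minimization. For a Gibbs estimator at a suitable temperature, we show that the remainder has a generalization error of lower order. Only a linear noise term survives, and its effect can be computed with the sharp constant.

A *linearization* is a measurable assignment, to each $f\in\mathcal F$, of an affine function $\underline f\le f$ on $\mathcal W$. We require these functions to be uniformly bounded, with gradients $g_f$ satisfying $\|g_f\|\le G$. Define
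$$D_f=f-\underline f,\qquad \Sigma=\mathrm E\,g_fg_f^\top,\qquad \zeta=\mathcal L(w_*)-\min_{w\in\mathcal W}\mathrm E\underline f(w)\ \ge0 .$$
Then $D_f\ge0$ and
$$\mathrm ED_f(w)\le\Delta(w)+\zeta\qquad\text{for all }w\in\mathcal W. \tag{4}$$

**Lemma 2** (Brascamp and Lieb (1976))**.** *Let $\pi$ have density proportional to $e^{-\Phi}$ on a convex body, where $\Phi(w)-\|w\|^2/(2\tau^2)$ is convex. Then $\operatorname{Var}_\pi H\le\tau^2\,\mathrm E_\pi\|\nabla H\|^2$ for every Lipschitz function $H$.*

**Lemma 3.** *For such a $\pi$, every nonnegative $L$-Lipschitz function $H$ satisfies $\operatorname{Var}_\pi H\le4\tau L\,\mathrm E_\pi H$.*

*Proof.* Let $X=|H-\mathrm E_\pi H|$. Lemma 2, applied to $X^{3/2}$ and to $H$, gives
$$\mathrm EX^3\le\tfrac94\tau^2L^2\,\mathrm EX+(\mathrm EX^{3/2})^2\le\tfrac94\tau^2L^2\,\mathrm EX+\mathrm EX\,\mathrm EX^2\le4\tau^2L^2\,\mathrm EX .$$
Hence $\mathrm EX^2\le(\mathrm EX\,\mathrm EX^3)^{1/2}\le2\tau L\,\mathrm EX$. Finally, $\mathrm EX\le2\mathrm E_\pi H$ because $H\ge0$. $\square$

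**Lemma 4.** *Let $0<\delta\le1/10$, $m\in\mathbb R^d$, $\lambda>0$ and $\Lambda\succeq\lambda I$. If $\alpha>0$, assume $\lambda n\ge1$. There is a learner using $n$ samples such that, for every $P$, every linearization and every $q_0\in\mathbb R^d$,*
$$\mathrm E\Delta(\widehat w)\le(1+C\delta)(V+Q)+C\delta\zeta+\frac C{\delta^4}\Big(\frac d{\lambda n^2}+\frac{\alpha V}{\lambda n}+\alpha\,\mathrm E\langle g_f,q_0\rangle^4\Big).$$
*Here $r=w_*-m$, $M=\Lambda+\frac\alpha2\Sigma$, and*
$$V=\frac{\operatorname{tr}(\Sigma M^{-1})}{4n},\qquad Q=\frac14\|\Lambda r-\alpha\Sigma q_0\|^2_{\Lambda^{-1}}+\frac\alpha2\|q_0\|_\Sigma^2 .$$

*Proof.* Put $L=G(2+e^{2\alpha G})$ and $\eta=\delta^4n\lambda/(16L^2)$. Let $\pi$ have density on $\mathcal W$ proportional to $e^{-\Phi}$, where
$$\Phi(w)=\eta\sum_{i=1}^nf_i(w)+\frac{\eta n(1+\delta)}2\|w-m\|_\Lambda^2 .$$
Lemma 3 applies with $\tau^2=1/(\eta n\lambda)$, and $4\tau L\eta=\delta^2$. The learner returns the mean of $\pi$. By convexity it suffices to bound $\mathrm E\Delta(w)$ for $w\sim\pi$.

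Let $f$ be an independent draw from $P$, and write
$$u=w-w_*,\qquad x_f=f(w)-f(w_*),\qquad \xi=\frac1n\sum_ig_{f_i}-\mathrm Eg_f .$$
The function $H_f(w)=D_f(w)+\chi(x_f)$ is nonnegative and $L$-Lipschitz. Put
$$A=\mathrm E\Delta(w)+\mathrm E\chi(x_f)\ge0,\qquad S=-\mathrm E\langle\xi,u\rangle .$$
For a family of functions $\phi_f$, let $\operatorname{gap}(\phi)=\mathrm E[\phi_f(w)-n^{-1}\sum_i\phi_{f_i}(w)]$. Then $\operatorname{gap}(\underline f)=S$. By (4) and $D_f\ge0$,
$$\mathrm EH_f(w)\le A+\zeta,\qquad \operatorname{gap}(f)\le S+A+\zeta. \tag{5}$$

*Step 1: the remainder generalizes.* We use the replace-one argument of Bousquet and Elisseeff (2002). For $s\in[0,1]$, obtain $\pi_s$ from $\pi$ by replacing $f_1$ with $sf_1+(1-s)f$. Define
$$h(s)=\mathrm E_{\pi_s}H_{f_1},\qquad \Gamma=\eta\int_0^1\operatorname{Var}_{\pi_s}(f_1-f)\,ds=(\mathrm E_{\pi_0}-\mathrm E_{\pi_1})(f_1-f).$$
By exchangeability, $\mathrm Eh(0)=\mathrm EH_f(w)$, $\mathrm E[h(0)-h(1)]=\operatorname{gap}(H)$ and $\mathrm E\Gamma=2\operatorname{gap}(f)$. Lemma 3 gives
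$$|h'(s)|=\eta\,|\!\operatorname{Cov}_{\pi_s}(H_{f_1},f_1-f)|\le\delta\sqrt{h(s)}\sqrt{\eta\operatorname{Var}_{\pi_s}(f_1-f)} .$$
The function $h$ is either identically zero or everywhere positive. Integrating gives $\sqrt{h(0)}-\sqrt{h(1)}\le\frac\delta2\sqrt\Gamma$, and hence
$$h(0)-h(1)\le\delta\sqrt{h(0)\Gamma}\le\tfrac\delta2\big(h(0)+\Gamma\big).$$
Taking expectations and using (5),
$$\operatorname{gap}(H)\le\tfrac32\delta(A+\zeta)+\delta S. \tag{6}$$

*Step 2: approximate optimality.* The vector field $(w-w_*)e^{-\Phi(w)}$ has nonnegative outward flux through the boundary of $\mathcal W$. The divergence theorem thus gives $\mathrm E_\pi\langle\nabla\Phi,u\rangle\le d$. Exponential concavity, or convexity when $\alpha=0$, gives $x_{f_i}+\chi(x_{f_i})\le\langle\nabla f_i(w),u\rangle$ almost everywhere. Since $x_f+\chi(x_f)=H_f(w)+\underline f(w)-f(w_*)$, we obtain
$$A-\operatorname{gap}(H)-S+(1+\delta)\,\mathrm E\langle\Lambda(r+u),u\rangle\le\frac d{\eta n}.$$
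Insert (6) and divide by $1+\delta$:
$$(1-3\delta)A\le-\mathrm E\langle\xi+\Lambda r+\Lambda u,u\rangle+2\delta\zeta+\frac{Cd}{\delta^4\lambda n^2}. \tag{7}$$
Note that $\mathrm E\xi=0$ and $\mathrm E\xi\xi^\top\preceq\Sigma/n$. If $\alpha=0$, maximizing over $u$ inside the expectation finishes the proof. Assume from now on that $\alpha>0$.

*Step 3: using the curvature.* We claim that, for every real $t$,
$$\alpha t\langle g_f,u\rangle\le(1-3\delta)\chi(x_f)+\delta\big(D_f(w)+D_f(w_*)\big)+(1+C\delta)\frac{\alpha t^2}2+\frac{Ct^4}{\delta^3}. \tag{8}$$
If $|\alpha t|>\delta$, the last term alone suffices, since $|\langle g_f,u\rangle|\le2G$. Otherwise put $\beta=\alpha t/(1-3\delta)$, so that $|\beta|\le2\delta$. Then
$$\beta x_f-\chi(x_f)\le\frac{(1+\beta)\log(1+\beta)-\beta}\alpha\le\frac{(1+|\beta|)\beta^2}{2\alpha},$$
and (8) follows from $\langle g_f,u\rangle=x_f-D_f(w)+D_f(w_*)$.

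Take $t=-\langle g_f,q\rangle$, where $q=q_0+\frac12M^{-1}\xi$. Average (8), combine it with (7), and maximize over $u$ inside the expectation. This yields
$$\begin{aligned}(1-4\delta)\,\mathrm E\Delta(w)\le{}&(1+C\delta)\,\mathrm E\Big[\frac14\|\xi+\Lambda r-\alpha\Sigma q\|_{\Lambda^{-1}}^2+\frac\alpha2\|q\|_\Sigma^2\Big]\\&+4\delta\zeta+\frac C{\delta^4}\Big(\frac d{\lambda n^2}+\mathrm E\langle g_f,q\rangle^4\Big).\end{aligned}$$
Because $\mathrm E\xi=0$ and $\xi-\frac\alpha2\Sigma M^{-1}\xi=\Lambda M^{-1}\xi$, the expectation of the square bracket equals $Q+\frac14\mathrm E\|\xi\|^2_{M^{-1}}$. This is at most $Q+V$.

It remains to bound the fourth moment. Given $f$, the variable $X=\langle g_f,M^{-1}\xi\rangle$ is a sum of independent centered terms, each bounded by $2G^2/(\lambda n)$. Since $\Sigma\preceq2M/\alpha$, its conditional variance satisfies
$$v_f\le\frac{2\|g_f\|^2_{M^{-1}}}{\alpha n}\le\frac C{\lambda n},\qquad \mathrm Ev_f\le\frac{8V}\alpha .$$
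Hence $\mathrm EX^4\le\mathrm E[3v_f^2+4G^4v_f/(\lambda n)^2]\le CV/(\lambda n)$. The bound $\langle g_f,q\rangle^4\le8\langle g_f,q_0\rangle^4+X^4$ completes the proof. $\square$

We obtain linearizations from the lower model built by stochastic gradient descent, following Lan et al. (2012). A small added regularizer gives the geometric information that produces the constant $B$.

**Lemma 5.** *Let $\lambda_0\in[0,1]$. From $n_0$ samples one can compute a linearization and a point $m_0\in\mathcal W$ with the following properties, for a random variable $Z\ge0$ with $\mathrm EZ\le C/\sqrt{n_0}$.*

*(a) $\zeta\le Z+2\lambda_0$.*

*If $\alpha,\lambda_0>0$, put $R_0=\sqrt{1-\|m_0\|^2}$ and $G_0=G/(1+\alpha GR_0)\in[B,G]$. Then also:*

*(b) $\|w_*-m_0\|^2\le B^2/G_0^2+2Z/\lambda_0$;*

*(c) $\langle g_f,e\rangle\le G_0+C(Z/\lambda_0)^{1/4}$ for all $f\in\mathcal F$ and all unit vectors $e\perp m_0$.*

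*Proof.* Let $\nabla f(w)$ denote the subgradient of minimum norm. Starting from $w_1=0$, let $w_{t+1}$ be the projection of $w_t-n_0^{-1/2}(\nabla f_t(w_t)+\lambda_0w_t)$ onto $\mathcal W$. Write $\operatorname{av}$ for the average over $t\le n_0$, and let $\bar g_t=\mathrm E_f\nabla f(w_t)$, which is a subgradient of $\mathcal L$. Define
$$\underline f(w)=\operatorname{av}\big[f(w_t)+\langle\nabla f(w_t),w-w_t\rangle\big],\qquad m_0=\operatorname{av}w_t,$$
$$Z=\max_{w\in\mathcal W}\operatorname{av}\langle\bar g_t+\lambda_0w_t,w_t-w\rangle .$$
With $\nabla f_t(w_t)$ in place of $\bar g_t$, this maximum is at most $(1+(G+1)^2)/(2\sqrt{n_0})$, by the regret bound of Zinkevich (2003). The vectors $\bar g_t-\nabla f_t(w_t)$ are martingale differences, so the replacement costs at most $G/\sqrt{n_0}$ in expectation. This bounds $\mathrm EZ$. Claim (a) follows from $\mathcal L(w_t)\ge\mathcal L(w_*)$.

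Take $w=m_0$ and $w=w_*$ in the definition of $Z$. In both cases $\operatorname{av}\langle\bar g_t,w_t-w\rangle\ge0$ by convexity. Hence
$$\lambda_0\operatorname{av}\|w_t-m_0\|^2\le Z,\qquad \lambda_0\langle m_0,m_0-w_*\rangle\le Z. \tag{9}$$
In particular $Z\ge0$. The second inequality gives $\|w_*-m_0\|^2\le R_0^2+2Z/\lambda_0$. Since $G_0R_0\le B$, this proves (b).

For (c), suppose that $w$ and $w+se$ lie in $\mathcal W$, with $s>0$, and that $\beta=\langle\nabla f(w),e\rangle>0$. The function $\phi(x)=e^{-\alpha(f(w+xe)-f(w))}$ is concave on $[0,s]$, and $\phi'(0+)\le-\alpha\beta$. Therefore
$$\alpha\beta\le-\phi'(s-)\le\alpha G\phi(s)\le\alpha G(1-\alpha\beta s).$$
This gives $\langle\nabla f(w),e\rangle\le G/(1+\alpha Gs)$, which also holds when $s=0$ or $\beta\le0$.

Now let $\rho_t=\|w_t-m_0\|$. For $e\perp m_0$ and $0\le s\le R_0$, we have $\|w_t+se\|^2\le\|m_0\|^2+s^2+4\rho_t$. So we may take $s=(R_0-2\sqrt{\rho_t})_+$, and we get $\langle\nabla f(w_t),e\rangle\le G_0+C\sqrt{\rho_t}$. Average over $t$ and use (9). $\square$

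*Proof of Theorem 2.* The learner of Lemma 4 does not depend on the linearization. By Lemma 5(a), with $\lambda_0=0$ and $n_0\to\infty$, every $P$ admits linearizations with arbitrarily small $\zeta$. Apply Lemma 4 with $n=T$, $m=q_0=0$ and $\Lambda=\lambda I$, so that $Q\le\lambda/4$.

For (i), use $V\le d/(2\alpha T)$, and take $\lambda=d^{5/6}/T$ and $\delta=\min\{1/10,d^{-1/6}\}$.

For (ii), use $V\le G^2/(4\lambda T)$, and take $\lambda=G/\sqrt T$ and $\delta=\min\{1/10,(d/T)^{1/5}\}$. $\square$

## 4 Proof of the Upper Bound

It remains to show that $\limsup\mathfrak M/\varepsilon\le1$ in Theorem 1. Theorem 2 gives this when $\alpha=0$ or $T/d^2\to\infty$. Passing to subsequences, we may assume that $\alpha>0$ and $T\le Kd^2$ for a fixed $K$. Constants may now depend on $K$, and all estimates are uniform in $P$. In this regime $\varepsilon\asymp T^{-1/2}$.

We choose the matrix $\Lambda$ and the center $m$ of Lemma 4 from the data. Put
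$$\delta=\max\Big\{\frac dT,\frac1{\log T}\Big\}^{1/5},\qquad n_0=\lceil\sqrt\delta\,T\rceil,\qquad \lambda_0=(\delta T)^{-1/2}.$$
Then $\delta\to0$, $1/\delta\le\log T$ and $d/n_0\to0$. Divide the sample into four auxiliary blocks of size $n_0$ and a main block of size $n=T-4n_0\sim T$.

**First block: the linearization.** Apply Lemma 5. Then
$$\mathrm EZ/\lambda_0\le C\delta^{1/4},\qquad \delta\,\mathrm E\zeta\le C\sqrt{\delta/T}=o(\varepsilon). \tag{10}$$
Define
$$p=\frac{2\alpha T\varepsilon}d,\qquad c=\frac{1-p}{2-p}\cdot\frac{G_0^2}{B^2}\,\varepsilon .$$
By (1), $1-p=4T\varepsilon^2/B^2\asymp1$. Hence $c\asymp T^{-1/2}$.

**Second block: the regularizer.** Let $\widehat\Sigma$ be the average of $g_fg_f^\top$ over this block. Set
$$\Lambda=2cI+\big(4c^2I+2c\alpha\widehat\Sigma\big)^{1/2},\qquad \lambda=4c .$$
Then $\lambda I\preceq\Lambda\preceq C\sqrt c\,I$ and
$$\widehat M:=\Lambda+\frac\alpha2\widehat\Sigma=\frac{\Lambda^2}{4c}. \tag{11}$$

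**Lemma 6** (Theorem 1.1 of Tropp (2012))**.** *Let $X_1,\dots,X_k$ be independent $d\times d$ matrices with $0\preceq X_i\preceq LI$ and $\mathrm EX_i=I$. For $0<t\le1$,*
$$\Pr\Big(\Big\|\frac1k\sum_iX_i-I\Big\|>t\Big)\le2d\,e^{-kt^2/(3L)} .$$

Apply this conditionally on the first block, with $\nu=T^{-1/2}$, $t=T^{-1/5}$, $L=1+G^2/\nu$ and
$$X_i=(\Sigma+\nu I)^{-1/2}(g_{f_i}g_{f_i}^\top+\nu I)(\Sigma+\nu I)^{-1/2}.$$
Since $\widehat\Sigma+\nu I\preceq C\widehat M$, for large $T$ we obtain, with probability at least $1-1/T$,
$$\big\|\widehat M^{-1/2}(\Sigma-\widehat\Sigma)\widehat M^{-1/2}\big\|\le CT^{-1/5}. \tag{12}$$
The complementary event contributes at most $2G/T=o(\varepsilon)$ to the risk. We work on the event (12) below.

*The term $V$.* By (12), $M\succeq(1-o(1))\widehat M$. Hence
$$V\le\frac{1+o(1)}{4T}\Big(\operatorname{tr}(\widehat\Sigma\widehat M^{-1})+\frac{\sqrt d}{4c}\|\Sigma-\widehat\Sigma\|_F\Big).$$
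Because $\mathrm E\|\Sigma-\widehat\Sigma\|_F\le G^2/\sqrt{n_0}$ and $d/n_0\to0$, the second term contributes $o(\varepsilon)$ in expectation.

Let $\sigma_1\ge\dots\ge\sigma_d$ be the eigenvalues of $\widehat\Sigma$. By (11),
$$\operatorname{tr}(\widehat\Sigma\widehat M^{-1})=\frac2\alpha\operatorname{tr}(I-4c\Lambda^{-1})=\frac2\alpha\sum_i\phi(\sigma_i),$$
where $\phi(\sigma)\in[0,1)$ solves $\phi/(1-\phi)^2=\alpha\sigma/(8c)$. The function $\phi$ is increasing and concave, with $\phi(0)=0$. Lemma 5(c) bounds the trace of $\widehat\Sigma$ on a hyperplane, so
$$\sum_{i\ge2}\sigma_i\le(1+\iota)G_0^2,\qquad \iota=C(Z/\lambda_0)^{1/4}.$$
Consequently $\sum_i\phi(\sigma_i)\le1+(1+\iota)\,d\,\phi(G_0^2/d)$. The definitions of $c$ and $p$ give
$$\frac{\alpha G_0^2}{8cd}=\frac{p(2-p)}{4(1-p)^2},\qquad\text{so that}\qquad\phi(G_0^2/d)=\frac p{2-p}.$$
Since $\mathrm E\iota\to0$ by (10), the expectation of $V$ on the event (12) is at most
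$$\frac d{2\alpha T}\cdot\frac p{2-p}+o(\varepsilon)=\frac\varepsilon{2-p}+o(\varepsilon). \tag{13}$$

*The term $Q$.* For any center $m$, put $r=w_*-m$ and $q_0=2c\Lambda^{-1}r$. By (11), $\Lambda r-\alpha\widehat\Sigma q_0=2\Lambda q_0$. Thus
$$\frac14\|\Lambda r-\alpha\widehat\Sigma q_0\|_{\Lambda^{-1}}^2+\frac\alpha2\|q_0\|_{\widehat\Sigma}^2=\|q_0\|^2_{\widehat M}=c\|r\|^2 .$$
We also have $\Lambda^{-1}\preceq CT^{1/4}\widehat M^{-1}$. So (12) gives
$$\|(\Sigma-\widehat\Sigma)q_0\|^2_{\Lambda^{-1}}\le CT^{1/4-2/5}c\|r\|^2,\qquad |q_0^\top(\Sigma-\widehat\Sigma)q_0|\le CT^{-1/5}c\|r\|^2 .$$
Therefore, simultaneously for all $m$,
$$Q\le(1+o(1))\,c\|w_*-m\|^2. \tag{14}$$

**Third block: the center.** The fourth moment in Lemma 4 need not be small for $m=m_0$. We construct a short list of centers that contains a good one, using the perceptron argument of Novikoff (1962).

Put $\tilde g_f=2c\Lambda^{-1}g_f$, so that $\|\tilde g_f\|\le G$ and $\langle g_f,q_0\rangle=\langle\tilde g_f,r\rangle$. Let $\gamma=\delta^3$. Consider the following process, which is used only in the analysis. Start at $m=m_0$ and pass through the third block. Whenever the current sample $f$ satisfies $|\langle\tilde g_f,w_*-m\rangle|>\gamma$, add $\pm(\gamma/G^2)\tilde g_f$ to $m$, with the sign of that inner product.

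Each update decreases $\|w_*-m\|^2$ by at least $\gamma^2/G^2$. So there are at most $k=\lceil4G^2/\gamma^2\rceil$ updates. Let $m^\circ$ be the center just before a uniformly random sample of the block. Then $\|w_*-m^\circ\|\le\|w_*-m_0\|$. Each sample is independent of the center that precedes it, so for a fresh $f$,
$$\Pr\big(|\langle\tilde g_f,w_*-m^\circ\rangle|>\gamma\big)\le k/n_0 .$$
By (14), $\|q_0\|_\Sigma^2\le2Q/\alpha\le Cc$. Hence, for the center $m^\circ$ and averaging over the third block,
$$\delta^{-4}\,\mathrm E\langle g_f,q_0\rangle^4\le C\delta^{-4}\Big(\gamma^2c+\frac k{n_0}\Big)=o(\varepsilon). \tag{15}$$
By (14), Lemma 5(b) and (10), the expectation of $Q$ on the event (12) is at most
$$\frac{1-p}{2-p}\,\varepsilon+o(\varepsilon). \tag{16}$$

The learner does not know $m^\circ$. It does know the list $\mathcal N$ of all points obtained by adding to $m_0$ at most $k$ vectors $\pm(\gamma/G^2)\tilde g_f$ from the third block. This list contains $m^\circ$, and $|\mathcal N|\le(2n_0+1)^k$.

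**Main block: the candidates.** For each $m\in\mathcal N$, run the learner of Lemma 4 on the main block, obtaining $\widehat w_m$. Apply that lemma conditionally on the first three blocks and on $m^\circ$. Its remaining error terms are negligible, since
$$\frac{d}{\delta^4\lambda n^2}\le\frac{C\delta}{\sqrt T},\qquad \frac1{\delta^4\lambda n}\to0 .$$
Combining (10), (13), (15) and (16),
$$\mathrm E\min_{m\in\mathcal N}\Delta(\widehat w_m)\le\mathrm E\Delta(\widehat w_{m^\circ})\le\frac{1+(1-p)}{2-p}\,\varepsilon+o(\varepsilon)=\varepsilon+o(\varepsilon).$$

**Fourth block: aggregation.** We use the standard guarantee for averaged exponential weights.

**Lemma 7** (see Juditsky et al. (2008))**.** *Given $u_1,\dots,u_N\in\mathcal W$ and $n_0$ independent $\alpha$-exponentially concave losses from $P$, with $\alpha>0$, one can compute a convex combination $\widehat u$ of these points such that*
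$$\mathrm E\,\mathcal L(\widehat u)\le\min_j\mathcal L(u_j)+\frac{\log N}{\alpha n_0}.$$

Apply it to the points $\widehat w_m$. The additional cost is at most $k\log(2n_0+1)/(\alpha n_0)$. This is bounded by a power of $\log T$ divided by $T$, so it is $o(\varepsilon)$. Together with Section 2, this proves Theorem 1. $\square$

## 5 Proof of Theorem 3

Fix $\delta\in(0,1)$, and put $b=(1-\delta)B$ and $k=\lfloor d/T\rfloor$, so that $k\to\infty$. Draw $v$ uniformly from $\{\pm d^{-1/2}\}^d$. Given $v$, a sample is
$$f_I(w)=\ell\big(-b\|(w-v)_I\|\big),$$
where $I$ is a uniformly random set of $k$ coordinates. On $\mathcal W$ we have $\|(w-v)_I\|\le1+T^{-1/2}$. So for large $T$ the argument of $\ell$ is concave, $B$-Lipschitz and at least $-B$, and $f_I\in\mathcal F$. Moreover, $f_I(v)=0$ and $f_I(w)\ge b\|(w-v)_I\|$.

Reveal to the learner the sampled sets $I_1,\dots,I_T$ and the entries of $v$ on their union. For a fresh $I$, let $U=I\setminus\bigcup_tI_t$. Given $I$ and the revealed data, the signs of $v_U$ are independent and uniform. Hence, when $U$ is nonempty,
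$$\mathrm E\big[\|(\widehat w-v)_I\|\ \big|\ I,\text{data}\big]\ge\mathrm E\Big[\frac{\langle v-\widehat w,v_U\rangle}{\|v_U\|}\ \Big|\ I,\text{data}\Big]=\sqrt{\frac{|U|}d}.$$
The resulting bound is trivial when $U$ is empty.

A given coordinate is missed by all $T$ samples with probability $(1-k/d)^T\to1/e$. These events are pairwise negatively correlated, so $\operatorname{Var}(|U|/k)\le1/k$. Thus $|U|/k\to1/e$ in probability, and
$$\mathfrak M(d,T)\ge(1-o(1))\,b\sqrt{\frac k{ed}}=(1-o(1))\frac{(1-\delta)B}{\sqrt{eT}} .$$
Since $\varepsilon\le B/(2\sqrt T)$ and $\delta$ is arbitrary, the theorem follows. $\square$
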